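# A Short Proof of the Progress Rate Formula for the (1,λ)-Evolution Strategy on the Sphere

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Auger and Hansen stated that, on the sphere function, the progress rate and the log-progress of the $(1,\lambda)$-Evolution Strategy both equal $c_{1,\lambda}\sigma-\sigma^2/2+\mathcal O(\sigma^3/d)$, where $\sigma$ is the normalized step-size and $d$ the dimension. We give a short proof based on two elementary inequalities. It needs neither a law of large numbers nor uniform integrability, and it bounds the error by $2\lambda(\sigma^2+\sigma^4)/d$ for all $d\ge2$, $\lambda\ge1$ and $\sigma>0$. For fixed $\lambda$ this gives the stated remainder at every fixed $\sigma$, uniformly on compact subsets of $(0,\infty)$. We also show that the remainder $\mathcal O(\sigma^3/d)$ cannot be uniform over all $\sigma>0$. As an application we prove that, for $d\ge2$ and $\lambda\ge2$, the scale-invariant algorithm converges almost surely but diverges in mean on an interval of step-sizes.

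**General Terms:** Algorithms, Theory

**Keywords:** Evolution Strategy, progress rate, log-progress, error bound

## 1. INTRODUCTION

The speed of an Evolution Strategy (ES) is traditionally measured by its expected gain in one generation [5, 10]. On the sphere function $f(x)=\|x\|^2$, $x\in\mathbb R^d$, the $(1,\lambda)$-ES with normalized step-size $\sigma>0$ (usually written $\sigma^*$) replaces the parent $X_n$ by the shortest of the vectors

$$X_n+t\|X_n\|N^i,\qquad i=1,\dots,\lambda,\qquad t=\sigma/d, \tag{1}$$

where the $N^i$ are independent standard Gaussian vectors, drawn afresh in each generation. With constant $\sigma$ this is called the scale-invariant algorithm. Let $e_1=(1,0,\dots,0)$ and

$$S_i=\|e_1+tN^i\|^2,\qquad S=\min_{1\le i\le\lambda}S_i .$$

By rotational invariance, the ratio $\|X_{n+1}\|/\|X_n\|$ is distributed, given the past, as $\sqrt S$. The classical progress rate and the log-progress of Auger and Hansen [3] are therefore

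$$\varphi^*=d\,\bigl(1-\mathbb E\sqrt S\bigr),\qquad \varphi^*_{\ln}=-\frac d2\,\mathbb E\ln S . \tag{2}$$

Let $c_{1,\lambda}$ be the expected maximum of $\lambda$ independent standard normal variables, and put

$$P=c_{1,\lambda}\,\sigma-\frac{\sigma^2}{2}.$$

Our subject is Theorem 1 of [3], according to which both rates in Eq. 2 equal $P+\mathcal O(\sigma^3/d)$ in high dimension.

The argument in [3] studies the selected mutation vector. It obtains an almost sure limit from the law of large numbers, passes to expectations by uniform integrability, and expands the square root and the logarithm. Two points are left open there. The limit theorem supplies no rate in $d$, and the Taylor remainder is not controlled near the singularity of the logarithm.

Rigorous limits for this and related strategies appeared later, see [2, 4]. As reported by Akimoto, Auger and Hansen [1], this line of work involves uniform integrability arguments and gives no bound in finite dimension. The closest quantitative result that we know is in [1] itself. It uses Lipschitz estimates for rank-based weights to bound the *quality gain* of weighted recombination on convex quadratic functions. In our setting the normalized quality gain is

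$$q=\frac d2\,(1-\mathbb E S), \tag{3}$$

which contains neither the square root nor the logarithm.

Our proof does not examine the selected vector. The error made in replacing $\ln S$ by $S-1$ is nonnegative, so it is at most the sum of the corresponding errors of all offspring. This reduces both rates to $q$ by a computation for a single offspring. To evaluate $q$, we split each mutation into its radial and lateral parts, as is classical [5, 10], and replace the lateral contributions by their mean, one at a time.

Section 2 treats a single offspring and Section 3 treats selection. Section 4 combines them into the theorem and discusses the form of the remainder. Section 5 applies the result to convergence under negative progress, and Section 6 concludes.

## 2. AN INTRODUCTORY CASE: ONE OFFSPRING

Define

$$\psi(x)=x-1-\ln x\ \ge 0\qquad(x>0).$$

For $\lambda=1$ we have $c_{1,1}=0$ and $\mathbb ES_1=1+t^2d$, so that $\varphi^*_{\ln}=P+\frac d2\,\mathbb E\psi(S_1)$. The following lemma bounds this error. It uses the sub-mean value property: a $C^2$ function on $\mathbb R^2$ with nonnegative Laplacian has, on every circle, an average at least as large as its value at the center (see e.g. [9]).

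**LEMMA 1.** *For $d\ge2$ and $t>0$,*

$$\mathbb E\,\psi(S_1)\le 2t^2+\tfrac12\,t^4d^2 .$$

PROOF: Write $S_1=\|U\|^2+B$, where $U=(1+tN^1_1,\ tN^1_2)$ and $B=t^2\sum_{j\ge3}(N^1_j)^2$ are independent.

For $b>0$, the function $u\mapsto\ln(\|u\|^2+b)$ on $\mathbb R^2$ has Laplacian $4b/(\|u\|^2+b)^2>0$. The law of $U$ is invariant under rotations about $(1,0)$, hence $\mathbb E\ln(\|U\|^2+b)\ge\ln(1+b)$. Since $\mathbb E\|U\|^2=1+2t^2$,

$$\mathbb E\,\psi(\|U\|^2+b)\le 2t^2+b-\ln(1+b)\le 2t^2+\tfrac12b^2 .$$

Fatou's lemma extends this to $b=0$, which is needed only for $d=2$. Now integrate over $b=B$, using $\mathbb EB^2=t^4d(d-2)$. □

## 3. SELECTION UNDER A PERTURBATION

An independent centered perturbation changes the expected minimum of normal variables only by the order of its variance. The proof uses Lindeberg's replacement method [8]; see [7] for its application to functions other than sums.

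**LEMMA 2.** *Let $Z_1,\dots,Z_\lambda,Y_1,\dots,Y_\lambda$ be independent. Suppose each $Z_i$ is standard normal and each $Y_i$ has mean $m$ and variance $v<\infty$. Then*

$$m-c_{1,\lambda}-\frac{\lambda v}{5}\ \le\ \mathbb E\min_i\,(Z_i+Y_i)\ \le\ m-c_{1,\lambda}.$$

PROOF: The case $\lambda=1$ is trivial, so let $\lambda\ge2$. For $a\in\mathbb R$ put $h(y)=\mathbb E\min(Z_1+y,\,a)$. Then $h'(y)=\mathbb P(Z_1<a-y)$. The normal density is at most $1/\sqrt{2\pi}<2/5$, so $-2/5\le h''\le0$. Taylor's formula at $m$ gives

$$-v/5\le \mathbb Eh(Y_1)-h(m)\le0 .$$

Apply this conditionally on the other $\lambda-1$ terms, with $a$ equal to their minimum. It shows that replacing $Y_1$ by $m$ raises the expected minimum by an amount in $[0,v/5]$. The same holds when $Y_2,\dots,Y_\lambda$ are replaced in turn. After $\lambda$ replacements we reach $\mathbb E\min_i(Z_i+m)=m-c_{1,\lambda}$. □

## 4. ESTIMATION OF BOTH PROGRESS RATES

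### 4.1 The estimate

**THEOREM 1.** *For the $(1,\lambda)$-ES on the sphere function, with any $d\ge2$, $\lambda\ge1$ and $\sigma>0$,*

$$-\frac{(\lambda-1)\sigma^2}{2d}\ \le\ \varphi^*-P\ \le\ \varphi^*_{\ln}-P\ \le\ \frac\lambda d\left(\frac{3\sigma^2}{2}+\frac{\sigma^3}{10}+\frac{\sigma^4}{4}\right). \tag{4}$$

*In particular, both rates are within $2\lambda(\sigma^2+\sigma^4)/d$ of $P$. For fixed $\lambda$ and $d\to\infty$, both equal*

$$\boxed{\,c_{1,\lambda}\,\sigma-\frac{\sigma^2}{2}+\mathcal O\!\left(\frac{\sigma^3}{d}\right)} \tag{5}$$

*at every $\sigma>0$, uniformly for $\sigma$ in compact subsets of $(0,\infty)$.*

PROOF: *Reduction to $q$.* We have $\frac12\ln S\le\sqrt S-1\le\frac12(S-1)$. Moreover $\psi(S)\le\sum_i\psi(S_i)$, because $S$ is one of the $S_i$ and $\psi\ge0$. By Lemma 1, $\ln S=S-1-\psi(S)$ is integrable and

$$q\ \le\ \varphi^*\ \le\ \varphi^*_{\ln}\ =\ q+\frac d2\,\mathbb E\psi(S)\ \le\ q+\frac\lambda d\left(\sigma^2+\frac{\sigma^4}{4}\right). \tag{6}$$

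*Evaluation of $q$.* Put $Z_i=N^i_1$ and $Y_i=\frac t2\sum_{j\ge2}(N^i_j)^2$. Then $S_i=1+2t(Z_i+Y_i)+t^2Z_i^2$. Since $0\le Z_i^2\le\sum_kZ_k^2$,

$$0\ \le\ \mathbb ES-1-2t\,\mathbb E\min_i(Z_i+Y_i)\ \le\ \lambda t^2 .$$

Lemma 2 applies with $m=t(d-1)/2$ and $v=t^2(d-1)/2$, and yields

$$-\frac{\lambda t^3d}{5}\ \le\ \mathbb ES-1+2t\,c_{1,\lambda}-t^2(d-1)\ \le\ \lambda t^2 .$$

Multiplying by $-d/2$ and inserting $t=\sigma/d$, we obtain

$$-\frac{(\lambda-1)\sigma^2}{2d}\ \le\ q-P\ \le\ \frac{\sigma^2}{2d}+\frac{\lambda\sigma^3}{10\,d}. \tag{7}$$

Equations 6 and 7 give Eq. 4. The remaining claims follow from $2\sigma^3\le\sigma^2+\sigma^4=(\sigma^{-1}+\sigma)\,\sigma^3$. □

### 4.2 The form of the remainder

The range of $\sigma$ on which Eq. 5 is meant to be uniform is not specified in [3]. The next proposition, which is not needed for Theorem 1, shows that uniformity fails at both ends of $(0,\infty)$. Thus neither the term $\sigma^2$ nor the term $\sigma^4$ in our bound can be replaced by a multiple of $\sigma^3$.

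**PROPOSITION 1.** *Fix $\lambda\ge1$. The following statements hold for $\varphi^*$, and hence also for $\varphi^*_{\ln}\ge\varphi^*$.*

1. *For each $d\ge2$, $\ \liminf_{\sigma\to0}\,(\varphi^*-P)/\sigma^2\ge 1/(2d)$.*
2. *For $d\ge2$ and $\sigma=\sqrt{3d}$, we have $\varphi^*-P\ge d/2-c_{1,\lambda}\sqrt{3d}$, whereas $\sigma^3/d=3\sqrt{3d}$.*

PROOF: 1. Let $I$ be the index minimizing $N^i_1$, and put $Z=N^I_1$ and $V=\sum_{j\ge2}(N^I_j)^2$. Then $\mathbb EZ=-c_{1,\lambda}$. Also $\mathbb EV=d-1$, because $I$ depends only on the first coordinates. We have $S_I=(1+tZ)^2+t^2V$, and so $1+tZ\le\sqrt{S_I}\le(1+S_I)/2$. The quotient

$$\frac{\sqrt{S_I}-1-tZ}{t^2}$$

therefore lies between $0$ and $(Z^2+V)/2$, and it tends to $V/2$ as $t\to0$. By dominated convergence,

$$\mathbb E\sqrt S\le\mathbb E\sqrt{S_I}=1-c_{1,\lambda}t+\tfrac12(d-1)t^2+o(t^2).$$

This says that $\varphi^*\ge P+\sigma^2/(2d)+o(\sigma^2)$.

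2. Here $\mathbb E\sqrt S\le\sqrt{\mathbb ES_1}=\sqrt{1+\sigma^2/d}=2$. Thus $\varphi^*\ge-d$, while $P=c_{1,\lambda}\sqrt{3d}-3d/2$. □

## 5. PRACTICAL RELEVANCE

The two rates are close in high dimension, but their signs can differ. Auger and Hansen [3] located such step-sizes by simulation, and this was their reason for preferring $\varphi^*_{\ln}$. We show that such step-sizes exist for all $d\ge2$ and $\lambda\ge2$. The relation between the rates and the two types of convergence, Eq. 8 below, is known [3, 6].

**PROPOSITION 2.** *Let $d\ge2$ and $\lambda\ge2$, and fix $X_0\ne0$. There is a nonempty open interval of values of $\sigma$ on which $\varphi^*<0<\varphi^*_{\ln}$. For these values the scale-invariant algorithm satisfies $\mathbb E\|X_n\|\to\infty$ and $X_n\to0$ almost surely.*

PROOF: As a function of $t$, $\sqrt S$ is Lipschitz with the integrable constant $\max_i\|N^i\|$, so $\varphi^*$ is continuous in $\sigma$. It is positive for small $\sigma$ by Eq. 4, since $c_{1,\lambda}>0$. It tends to $-\infty$ as $\sigma\to\infty$, since $\sqrt S\ge t\min_i\|N^i\|-1$. Hence $\varphi^*$ has a largest zero $\sigma_0>0$ and is negative beyond it.

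The difference $\varphi^*_{\ln}-\varphi^*=d\,\mathbb E\psi(\sqrt S)$ is positive at $\sigma_0$, because $S\neq1$ almost surely. By Fatou's lemma it is lower semicontinuous in $\sigma$. Therefore $\varphi^*<0<\varphi^*_{\ln}$ on some interval $(\sigma_0,\sigma_0+\varepsilon)$.

The ratios $\|X_{n+1}\|/\|X_n\|$ are independent copies of $\sqrt S$. Independence and the strong law of large numbers give

$$\mathbb E\|X_n\|=\|X_0\|\left(1-\frac{\varphi^*}{d}\right)^n,\qquad \lim_{n\to\infty}\frac1n\ln\|X_n\|=-\frac{\varphi^*_{\ln}}{d}\quad\text{a.s.}, \tag{8}$$

which proves the last claim. □

## 6. SUMMARY AND CONCLUSION

For the $(1,\lambda)$-ES on the sphere in dimension $d\ge2$, we have shown that $\varphi^*$ and $\varphi^*_{\ln}$ both lie within $2\lambda(\sigma^2+\sigma^4)/d$ of $c_{1,\lambda}\sigma-\sigma^2/2$. The proof is short because it keeps the two difficulties apart. Lemma 1 handles the logarithm with no selection present, and Lemma 2 handles selection with no logarithm present.

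Three remarks close the paper.

- If only the limit as $d\to\infty$ is wanted, Lemma 2 can be omitted. From $S_i=1+t^2d+2tN^i_1+t^2(\|N^i\|^2-d)$ and $\operatorname{Var}\|N^i\|^2=2d$ we get
$$|q-P|\le\frac{dt^2}{2}\,\mathbb E\max_i\bigl|\|N^i\|^2-d\bigr|\le\sigma^2\sqrt{\frac{\lambda}{2d}},$$
and Eq. 6 finishes the proof.

- The population may grow with the dimension. By Eq. 4, the error tends to zero whenever $\sigma$ stays bounded and $\lambda=o(d)$. We do not claim that this dependence on $\lambda$ is optimal.

- Selection depends only on the ranking of the offspring. All results therefore hold for $f(x)=g(\|x\|^2)$ with $g$ strictly increasing.
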